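# Causal Inference With Negative Controls Without Realizability: Minimax Rates Under Closedness Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal effect estimation with negative controls when neither bridge function is assumed to belong to a class of limited complexity. Kallus, Mao, Uehara and Zhang derived guarantees from two kinds of conditions: realizability of the bridge functions, and closedness of the function classes under conditional expectation. Each of their guarantees needs at least one bridge function to be realizable, exactly or approximately. We show that realizability can be dropped altogether, and we determine the cost. Under closedness alone, the minimax risk over Hölder classes is governed by a best polynomial approximation problem whose degree is of order $\log n$. For bridge functions of bounded norm, the risk is of exact order $1/\log n$, and our upper and lower constants agree to first order as the closedness constant grows. Source conditions only raise the power of the logarithm. When the operators have inverses of norm at most $\tau$, the risk is $n^{-\Theta(1/\tau)}$. We also determine every combination of realizability and closedness conditions that permits uniformly consistent estimation.

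## 1 Introduction

Observational studies rarely record every common cause of an action and an outcome. Negative controls can stand in for the missing confounders. When they are informative enough, causal effects are identified through two *bridge functions*, which solve a pair of mutually adjoint integral equations (Miao et al., 2018; Cui et al., 2024).

Kallus et al. (2021) developed the estimation theory for this setting with general function classes. It rests on four conditions. Two are *realizability* conditions, each placing one bridge function in a given class. Two are *closedness* conditions, each requiring a conditional expectation operator to map one class into another. They obtain polynomial rates from three pairs: both realizability conditions, or either one together with its own closedness condition.

A fourth pair is left over, namely the two closedness conditions. This pair is attractive because it concerns only observable regressions and conditional distributions. For Lipschitz classes, it asks that two regression functions be Lipschitz and that the law of each negative control depend on the other in a Lipschitz way. Realizability, in contrast, restricts the solution of an inverse problem, about which an analyst may know very little. In this paper we determine what can be learned from the fourth pair.

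We make three contributions.

- We construct an estimator that is uniformly consistent under closedness alone, provided the bridge functions have bounded $L_2$ norm. It combines iterated regressions with polynomial extrapolation, and it allows general actions and nonconvex function classes.

- We prove a matching minimax lower bound over Hölder classes. With smoothness $\alpha$, dimension $d$ and closedness constant $L$, a sample of size $n$ is worth about $\alpha\log n/(d\log L)$ rounds of exact regression. The resulting rate is $1/\log n$, and no source condition of finite order makes it polynomial. When the problem is well posed, the ill-posedness measure divides the exponent of the rate, whereas under realizability it only multiplies the error.

- We complete the classification of the four conditions. A set of them permits uniformly consistent estimation exactly when it contains one of the three known pairs or the new one.

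Section 2 describes the model and Section 3 the estimator. Section 4 gives the upper bound and Section 5 the lower bounds. Section 6 discusses earlier work. The appendix contains the proofs.

## 2 Setup

We observe $n$ iid copies of $(Z,X,W,A,Y)$. Here $A$ is an action with base measure $\mu$, $Y$ an outcome, $X$ a vector of covariates, $Z$ a negative control action and $W$ a negative control outcome. The confounder $U$ is unobserved. For a known contrast $\pi$, the target is the generalized average causal effect (GACE)
$$J=\mathbb E\int Y(a)\,\pi(a\mid X)\,d\mu(a).$$
We write $f(a\mid\cdot)$ for conditional densities of $A$.

**Assumption 1** (Negative controls). Potential outcomes are consistent with the observed ones, $Y(a,z)=Y(a)$, and $W(a,z)=W$. Moreover, $(A,Z)\perp (Y(a),W)\mid U,X$ and $|\pi(a\mid X)/f(a\mid U,X)|<\infty$.

We absorb the contrast into the action bridge function, so our $g_0$ is the $\pi q_0$ of Kallus et al. (2021). Let $P_zh=\mathbb E[h(W,A,X)\mid Z,A,X]$, with adjoint $P_wg=\mathbb E[g(Z,A,X)\mid W,A,X]$.

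**Definition 1** (Bridge functions). Square-integrable functions $h_0(W,A,X)$ and $g_0(Z,A,X)$ are *true* bridge functions if
$$\mathbb E[Y-h_0\mid A,U,X]=0,\qquad \mathbb E[g_0\mid A,U,X]=\pi(A\mid X)/f(A\mid U,X).$$
They are *observed-data* bridge functions if
$$P_zh_0=r:=\mathbb E[Y\mid Z,A,X],\qquad P_wg_0=\omega:=\pi(A\mid X)/f(A\mid W,X).\tag{1}$$

Call a law *admissible* if Assumption 1 holds, both equations in (1) have solutions, and at least one true bridge function exists. By Lemma 3 and Theorem 4 of Kallus et al. (2021), true bridge functions solve (1), and under an admissible law any two solutions give $J=\mathbb E[g_0h_0]$.

Let $\mathbb H$ and $\mathbb G$ be classes of functions of $(W,A,X)$ and $(Z,A,X)$, and let $L\ge1$. The realizability and closedness conditions are
$$\begin{aligned}
&(\mathrm R_h)\ \ \text{some solution } h_0\in L\mathbb H, &\qquad&(\mathrm C_h)\ \ P_z(\mathbb H-h_0)\subseteq L\mathbb G,\\
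&(\mathrm R_g)\ \ \text{some solution } g_0\in L\mathbb G, &&(\mathrm C_g)\ \ P_w(\mathbb G-g_0)\subseteq L\mathbb H.
\end{aligned}$$
Inclusions hold up to null sets. As in Section 5.2 and Appendix G of Kallus et al. (2021), each class serves as the critic for the other, here enlarged by the factor $L$. Closedness involves the bridge functions only through $r$ and $\omega$.

**Example 1** (Hölder classes). Let $A$ be binary, $J=\mathbb E[Y(1)]$ and $W,Z\in[0,1]^d$, with no covariates. Untreated outcomes are irrelevant, so we set $Y(0)=0$. Let $\Lambda^\alpha$ be the unit Hölder ball: derivatives of order below $\lceil\alpha\rceil$ are bounded by one, and the highest of them are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one. Take
$$\mathbb H=\{AF(W):F\in\Lambda^\alpha\},\qquad \mathbb G=\{AF(Z):F\in\Lambda^\alpha\}.$$

**Example 2** (Closedness without realizability). Among the treated, let $W$ be uniform on the circle $\mathbb R/\mathbb Z$. Let $Z=W$ with probability $2/3$ and $Z=bW$ otherwise, for an integer $b>2$. Both operators preserve Hölder smoothness and have inverses of norm at most $3$. Yet for $\omega=2+\frac13\cos(2\pi w)$ the unique action bridge function is
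$$2+\tfrac12\sum_{j\ge0}(-\tfrac12)^j\cos(2\pi b^jz).$$
This is a Weierstrass function, whose Hölder exponent $\log2/\log b$ can be arbitrarily small.

We control the size of the bridge functions only in $L_2$. Fix $B\ge1$ and nondecreasing functions $\phi_h,\phi_g:[0,1]\to[0,B]$ that are positive at $1/2$. Put $\phi=\phi_h\phi_g$, $|P_z|=(P_wP_z)^{1/2}$ and $|P_w|=(P_zP_w)^{1/2}$.

**Assumption 2** (Size). Some solutions of (1) satisfy
$$h_0-\mathbb E[h_0\mid A,X]=\phi_h(|P_z|)\xi_h,\qquad g_0-\mathbb E[g_0\mid A,X]=\phi_g(|P_w|)\xi_g,$$
with $\|\xi_h\|_2,\|\xi_g\|_2\le1$.

For constant $\phi_h$ and $\phi_g$, this is just a bound on the $L_2$ norms of the centered bridge functions. Powers of $x$ give the usual source conditions.

Our model $\mathcal P$ consists of the admissible laws satisfying $|Y|\le L$, $(\mathrm C_h)$, $(\mathrm C_g)$ and Assumption 2.

**Notation.** We write $\mathbb E_n$ for the sample average and $(\mathcal Th)(w,x)=\int h(w,a,x)\pi(a\mid x)\,d\mu(a)$, so that $\mathbb E[\mathcal Th]=\mathbb E[\omega h]$. The minimax risk is $R_n(\mathcal P)=\inf_{\hat J}\sup_{P\in\mathcal P}\mathbb E_P|\hat J-J|$. Unless stated otherwise, limits are as $n\to\infty$ with all other parameters fixed.

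## 3 Estimation of GACE without Realizability

### 3.1 Iterated Regression and Extrapolation

Apply the two operators alternately to the bridge functions:
$$h_1=r,\quad h_2=P_wh_1,\quad h_3=P_zh_2,\ \dots\qquad\qquad g_1=\omega,\quad g_2=P_zg_1,\quad g_3=P_wg_2,\ \dots$$
By adjointness,
$$J_j:=\mathbb E[g_jh_j]=\langle g_0,P_z(P_wP_z)^jh_0\rangle,\qquad j\ge0.\tag{2}$$
The target is $J_0$. Closedness places every later iterate in a class of limited complexity, so $J_1,J_2,\dots$ can be estimated by regression. We extrapolate from them back to $J_0$.

**Definition 2** (Extrapolation error). For $1/2<\lambda\le1$, let
$$\mathcal E_m(\phi,\lambda)=\min_{\deg p\le m,\ p(0)=1}\ \sup_{0\le x\le\lambda}x\,\phi(x)\,|p(x^2)|,\qquad \mathcal E_m(\phi)=\mathcal E_m(\phi,1).$$

Fix $m$ and put $k=m+1$. Consider all combinations $\sum_{i\le k}a_iF_i$ with $F_i\in\mathbb H$ and $\sum|a_i|\le(2L)^k$, truncated to $[-L,L]$. Let $\mathbb H_k$ be a smallest $e^{-4k}$-net of this set in the sup norm, with values in $[-L,L]$. Define $\mathbb G_k$ in the same way. Start from
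$$\hat h_1\in\arg\min_{F\in\mathbb G_k}\mathbb E_n[(Y-F)^2],\qquad \hat g_1\in\arg\min_{F\in\mathbb H_k}\mathbb E_n[F^2-2\mathcal TF].$$
The second criterion is the Riesz regression loss of Chernozhukov et al. (2021). Obtain $\hat h_{j+1}$ by least squares regression of $\hat h_j$ over the net for the other negative control, and obtain $\hat g_{j+1}$ from $\hat g_j$ likewise.

Finally, let $p$ attain $\mathcal E_m(\phi)$ and write $(1-y)p(y)=1-\sum_{j=1}^k\theta_jy^j$. The estimator is
$$\hat J_m=\sum_{j=1}^k\theta_j\,\mathbb E_n[\hat g_j\hat h_j].$$

### 3.2 An Overview of the Theory

**Table 1.** Rates in Example 1. The first three rows are upper bounds of Kallus et al. (2021), stated for $\alpha>d/2$. The last three are minimax rates, valid for every $\alpha>0$ and large $L$.

| Conditions | Further assumptions | Rate | Reference |
|---|---|---|---|
| $\mathrm R_h,\mathrm R_g$ | none | $n^{-1/2}$ | their Section 5 |
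| $\mathrm R_h,\mathrm C_h$ or $\mathrm R_g,\mathrm C_g$ | bounded bridge functions | $n^{-\alpha/(2\alpha+d)}$ | their Section 7 |
| all four | inverses of norm at most $\tau$ | $n^{-1/2}$ | their Section 7 |
| $\mathrm C_h,\mathrm C_g$ | bounded $L_2$ norms | $1/\log n$ | Corollary 3 |
| $\mathrm C_h,\mathrm C_g$ | source orders $\gamma_h,\gamma_g$ | $(\log n)^{-1-\gamma_h-\gamma_g}$ | Corollary 3 |
| $\mathrm C_h,\mathrm C_g$ | inverses of norm at most $\tau$ | $n^{-\Theta(1/\tau)}$ | Theorem 4 |

## 4 Finite-sample Analysis under Closedness

**Theorem 1** (Upper bound). *Suppose that $\mathbb H$ and $\mathbb G$ contain $0$, are uniformly bounded by one, and have sup-norm metric entropy at most $c_0\varepsilon^{-\beta}$ at radius $\varepsilon$. If*
$$m+1\le\frac{\log n}{\beta\log L+5\beta+16},$$
*then*
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat J_m-J|\le(1+C2^{-m})\,\mathcal E_m(\phi),$$
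*where $C$ depends only on $L,\beta,c_0$ and $\phi(1/2)$.*

The proof of Corollary 3 shows that $\mathcal E_m(\phi)\le B^2/(2m+1)$. Hence $J$ can be estimated uniformly at rate $1/\log n$, although both bridge functions may be discontinuous and nonunique.

The logarithm appears because each regression can enlarge the relevant class by a constant factor. After order $\log n$ steps the class is too large to learn. The next section shows that no estimator avoids this limit.

## 5 Minimax Lower Bounds under Closedness

### 5.1 A Characterization of the Minimax Risk

**Theorem 2** (Minimax risk). *In Example 1, there are constants $C=C(\alpha,d)$ and $L_0=L_0(\alpha,d,B)$ with the following property. For $L\ge L_0$, put*
$$m_n^+=\Big\lfloor\frac{\alpha\log n}{d(\log L-C)}\Big\rfloor,\qquad m_n^-=\Big\lfloor\frac{\alpha\log n}{d(\log L+C)}\Big\rfloor.$$
*Then*
$$(1-o(1))\,\mathcal E_{m_n^+}(\phi,1-L^{-1/2})\ \le\ R_n(\mathcal P)\ \le\ (1+o(1))\,\mathcal E_{m_n^-}(\phi).$$
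*The lower bound already holds over finitely supported laws that have two true bridge functions bounded by $L$ and satisfy $1/L\le P(A=1\mid U)\le1/2$. For each $n$, the laws used share $r$, $\omega$ and the marginal laws of $(W,A)$ and $(Z,A)$.*

The difficulty therefore lies entirely in the dependence between the two negative controls.

The lower bound has three steps. First, the dual of the problem in Definition 2 yields a weighted path with $r$ at one end and $\omega$ at the other. Changing the sign of its middle edge changes the sign of $J$. Second, we turn the path into a joint law of $(Z,W)$ with bounded bridge functions. Third, we place the nodes at geometrically finer spatial scales as they approach the middle. Adjacent nodes differ in scale by a fixed factor, which gives closedness. The middle edge lies at a scale finer than $n$ observations can resolve.

### 5.2 Convergence Rates for Common Size Conditions

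**Corollary 3.** *In the setting of Theorem 2, the following hold.*

1. *If $\phi_h\equiv B_h$ and $\phi_g\equiv B_g$, then for a constant $C=C(\alpha,d)$,*
$$\frac{dB_hB_g}{2\alpha}(\log L-C)\le\liminf_n R_n(\mathcal P)\log n\le\limsup_n R_n(\mathcal P)\log n\le\frac{dB_hB_g}{2\alpha}(\log L+C).$$
2. *If $\phi_h(x)=B_hx^{\gamma_h}$ and $\phi_g(x)=B_gx^{\gamma_g}$ with $\gamma_h,\gamma_g\ge0$, then*
$$R_n(\mathcal P)\asymp(\log n)^{-1-\gamma_h-\gamma_g}.$$

In the first statement, the ratio of the two constants tends to one as $L$ grows. Smoothness and dimension affect only the constant, and no amount of smoothness restores a polynomial rate.

### 5.3 Unique Bridge Functions and Bounded Ill-posedness

The strongest guarantee of Kallus et al. (2021) assumes all four conditions, unique bridge functions and limited ill-posedness. We now remove only realizability from this list.

In Example 1, let $\mathcal P_\tau$ consist of the admissible laws with $|Y|\le L$, $(\mathrm C_h)$ and $(\mathrm C_g)$ for which $P_z$, restricted to the treated arm, has an inverse of $L_2$ norm at most $\tau$. The bridge functions are then unique on that arm. All four ill-posedness ratios in Definition 4 of Kallus et al. (2021) are at most $\tau$.

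**Theorem 4** (Well-posed problems). *There is $C=C(\alpha,d)$ such that, for $\log L>C$ and $\tau\ge6$,*
$$n^{-\rho_+-o(1)}\le R_n(\mathcal P_\tau)\le O(n^{-\rho_-}),$$
*where*
$$\rho_+=\frac{\alpha}{d(\log L-C)}\log\frac{\tau-3}{\tau-5},\qquad \rho_-=\frac{\alpha}{d(\log L+C)}\log\frac{\tau+1}{\tau-1}.$$
*The lower bound holds over laws with true bridge functions satisfying $|h_0|\le1$ and $|g_0|\le3$.*

As $\tau$ and $L$ grow, both exponents are asymptotic to
$$\frac{2\alpha}{d\,\tau\log L}.$$
For $\alpha>d/2$, adding realizability to this model gives root-$n$ estimation for every fixed $\tau$ (Kallus et al., 2021, Section 7.2).

### 5.4 Uniformly Distributed Negative Controls

The laws behind Theorems 2 and 4 have irregular supports. The logarithmic rate does not depend on this feature.

**Theorem 5** (Uniform marginals). *Consider Example 1 on the circle $\mathbb R/\mathbb Z$, with periodic Hölder classes, $\phi_h=\phi_g\equiv1$ and $L\ge L_0(\alpha)$. Over the laws in $\mathcal P$ for which $W$ and $Z$ are each uniform given $A=1$, the minimax risk is of order $1/\log n$.*

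In this construction the bridge functions are uniformly bounded in $L_2$ only. The action bridge function is a true one, while the outcome bridge function is only shown to solve (1).

### 5.5 Comparing Combinations of Assumptions

**Theorem 6** (Classification). *In Example 1 with $L\ge L_0(\alpha,d)$, consider the laws that satisfy Assumption 1 and have true bridge functions with $|Y|,|h_0|,|g_0|\le3$. Impose any subset of $\{\mathrm R_h,\mathrm R_g,\mathrm C_h,\mathrm C_g\}$. A uniformly consistent estimator of $J$ exists if and only if the subset contains one of*
$$\{\mathrm R_h,\mathrm R_g\},\qquad\{\mathrm R_h,\mathrm C_h\},\qquad\{\mathrm R_g,\mathrm C_g\},\qquad\{\mathrm C_h,\mathrm C_g\}.$$

## 6 Related Literature

### 6.1 Negative Controls and Function Approximation

The closest work is Kallus et al. (2021), from which we take the model, the identification theorem and the four conditions. Dikkala et al. (2020) and Ghassami et al. (2022) analyze related minimax estimators.

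Later work has relaxed other assumptions. Bennett et al. (2022) obtain inference without uniqueness, and Bennett et al. (2023a) remove closedness in instrumental variable regression. Bennett et al. (2023b) obtain root-$n$ inference when either inverse problem satisfies a suitable source condition, and Tan and Syrgkanis (2026) adapt to the unknown source order. These guarantees retain some form of realizability. Corollary 3 shows that closedness and source conditions together cannot replace it. We know of no earlier minimax analysis under closedness alone.

Smucler et al. (2025) rule out uniformly consistent estimation when the equations may be arbitrarily ill-posed. Graham and Rotnitzky (2026) show that, under regularity conditions, a uniform norm bound restores continuity of the target, and that adding uniqueness or a source condition restores pathwise differentiability. Our lower bounds hold under restrictions of these kinds, so the obstruction here differs from weak identification.

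In discounted reinforcement learning, closedness under the Bellman operator already gives polynomial rates, because its iterates contract to the value function within a fixed class (Munos and Szepesvári, 2008). Uehara et al. (2021) study combinations of realizability and closedness in that setting. Example 2 shows that the contraction argument does not carry over to bridge functions.

### 6.2 Inverse Problems and Polynomial Approximation

Polynomial acceleration of iterative regularization is classical (Engl et al., 1996), as is the use of iterated regressions in econometric inverse problems (Carrasco et al., 2007). Nemirovski (1992) proved the optimality of polynomial methods when an operator is accessed through matrix–vector products; see Dereziński et al. (2026) for recent bounds in that model. We borrow from this literature the use of extremal spectra and tridiagonal hard instances.

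Duality with best polynomial approximation is also a standard source of lower bounds for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Hiding structure behind random signs is standard too (Robins et al., 2009), and our digit colouring is Prouhet's (Wright, 1959). The new step is to realize an extremal tridiagonal instance as a negative control model that is closed for a fixed Hölder ball. This turns a limit on the number of iterations into a limit on all estimators.

## 7 Conclusions and Future Work

Given bridge functions of bounded norm, closedness alone suffices for uniformly consistent estimation with negative controls. The attainable error is that of polynomial extrapolation with degree about $\alpha\log n/(d\log L)$. Realizability can thus be dropped if the goal is consistency, but the known polynomial rates do not survive its removal.

Several questions remain. For fixed $L$, our constants differ through the terms $\log L\pm C$. We have not determined the rate when uniform marginals and sup-norm bounds on the bridge functions are imposed together. Our estimator also takes $L$ and $\phi$ as known and minimizes over finite nets, so adaptation and computation need further study.

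## Appendix A: Proofs

### A.1 Supporting Lemmas

We use five standard facts.

- **Bernstein's inequality.** A trigonometric polynomial $T$ of degree $N$ satisfies $\|T'\|_\infty\le N\|T\|_\infty$.
- **Bernstein's lemma.** A polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^m$ at any $z\in\mathbb C$.
- **Chebyshev's bound.** Some $p$ of degree $m$ with $p(0)=1$ satisfies $|p|\le2\{(\tau-1)/(\tau+1)\}^m$ on $[\tau^{-2},1]$.
- **Helly's theorem.** If finitely many convex subsets of $\mathbb R^m$ have empty intersection, then so do some $m+1$ or fewer of them.
- **Le Cam's bound.** Suppose two mixtures of laws of the sample have targets $J^*>0$ and $-J^*$, and total variation distance $\mathrm{TV}$. Then the minimax risk is at least $J^*(1-\mathrm{TV})$.

The first lemma completes a law for the treated units to a causal model.

**Lemma 7.** *Let $P_1$ be a law of $(Z,W)$, with expectation $\mathbb E_1$. Let $h(W)$ and $q(Z)\ge1$ be bounded. Put $p_A=1/\mathbb E_1q$, $r_1=\mathbb E_1[h\mid Z]$ and $\omega_1=\mathbb E_1[q\mid W]$. There is a law satisfying Assumption 1, with true bridge functions $h_0=Ah(W)$ and $g_0=Aq(Z)$, under which:*

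- *$P(A=1)=p_A$ and $J=p_A\mathbb E_1[qh]$;*
- *treated units have $(Z,W)\sim P_1$ and $Y=r_1(Z)$;*
- *untreated units have $Z=0$ and $Y=0$, and $P(A=0,W\in dw)=p_A(\omega_1(w)-1)P_1(dw)$.*

*Proof.* Draw $U$ from $p_Aq(z)P_1(dz)$. Given $U$, draw $A$ as Bernoulli with mean $1/q(U)$, and independently draw $W$ from $P_1(\cdot\mid Z=U)$. Set $Z=AU$, $Y(1)=r_1(U)$ and $Y(0)=0$. Then Assumption 1 holds, and
$$\mathbb E[h_0\mid A,U]=Ar_1(U)=Y,\qquad \mathbb E[g_0\mid A,U]=A/P(A=1\mid U).$$
The remaining claims follow by integrating over $U$. ∎

We next build the treated laws used in Theorems 2 and 4.

**Chains.** A *chain* of length $t$ is a pair of tridiagonal $t\times t$ matrices $(c,\Gamma)$ with $|\Gamma_{jk}|\le c_{jk}$ and $\sum c_{jk}=1$. We require the row sums $w_j$ and column sums $w'_k$ of $c$ to be positive. A *state* consists of a depth in $\{1,\dots,t\}$ and a sign. The chain gives the pair of states $(j,s),(k,s')$ probability $(c_{jk}+ss'\Gamma_{jk})/4$.

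**Digits.** Let $\nu=\lceil\alpha\rceil$ and let $b$ be a multiple of $3^\nu$. Put $b_1=3^\nu$ and $b_j=b$ for $j\ge2$. Put $\delta_0=1$ and $\delta_j=\delta_{j-1}/(2b_j)$. A *digit* in position $j$ is an element $\iota_j\in\{0,\dots,b_j-1\}^d$, and a word $v$ of digits represents the point $x(v)=\sum_j\delta_j\iota_j$.

The *colour* of a digit is the sum modulo 3 of the last $\nu$ ternary places of its first coordinate, written as $0$, $1$ or $-1$. Digits of colour $0$, and words made of them, are *neutral*. Attach a sign $\sigma_v$ to each neutral word $v$ of length below $t$, with $\sigma_\emptyset=1$.

**Encoding.** Let $Q_{j,s}$ be the law of the point represented by the following random word of length $t$. The digits outside position $j$ are independent uniform neutral digits. If $v$ denotes the first $j-1$ digits, the digit in position $j$ is uniform among those of colour $s\sigma_v$. Let $Q_0$ be the law obtained when all $t$ digits are neutral.

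Fix $\kappa\in[0,1)$, with $\kappa=0$ unless $w=w'$. Under $P_1$, draw the two states from the chain and draw $Z\sim Q_{j,s}$. With probability $\kappa$, set $W=Z$; call this a *copy*. Otherwise draw $W\sim Q_{k,s'}$ independently; call this a *link*. Write $\bar\Gamma=(1-\kappa)\Gamma+\kappa\operatorname{diag}(w)$.

Given $\sigma$, a point determines its state, as the proof below shows. For $u,\tilde u\in\mathbb R^t$, we may therefore define
$$h(W)=s'u_k,\qquad q(Z)=1/p_A+s\tilde u_j,\tag{3}$$
where $(j,s)$ and $(k,s')$ now denote the states of $Z$ and $W$.

**Lemma 8.** *There is $C_0=C_0(\alpha,d)$ such that the following holds for $\log L>C_0$ and a suitable $b$. For each $n$, let*
$$t\ge\frac{\alpha\log n}{d(\log L-C_0)},\qquad 2\le 1/p_A\le L/C_0.$$
*Let $(c,\Gamma^\pm)$ be chains of length $t$ that differ only in the entry $\Gamma_{tt}$. Let $u^\pm,\tilde u^\pm$ have entries bounded by $1/(2p_A)$. Assume that*
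$$\bar\Gamma^+u^+=\bar\Gamma^-u^-,\qquad(\bar\Gamma^+)^\top\tilde u^+=(\bar\Gamma^-)^\top\tilde u^-,$$
*and that these two vectors vanish outside their first coordinate. Let $P_{\pm,\sigma}$ be the laws given by Lemma 7 and (3). Then:*

1. *Each $P_{\pm,\sigma}$ satisfies $|Y|\le L$, $(\mathrm C_h)$ and $(\mathrm C_g)$, and has $J=p_A(\tilde u^\pm)^\top\bar\Gamma^\pm u^\pm$.*
2. *The averages of $P_{+,\sigma}^n$ and $P_{-,\sigma}^n$ over independent uniform signs $\sigma_v$, $v\ne\emptyset$, give laws of the observed sample whose total variation distance tends to zero.*

*Proof.* Constants depend only on $(\alpha,d)$ unless stated otherwise.

*Step I: smooth functions barely detect the state.* We claim that
$$|Q_{j,s}F-Q_0F|\le C\delta_j^\alpha\qquad\text{for all }F\in\Lambda^\alpha.\tag{4}$$
Condition on everything except the $\nu$ ternary places that determine the colour in position $j$. The conditioning variables have the same law under $Q_{j,s}$ and $Q_0$. The point then ranges over a segment of length less than $3^\nu\delta_j$.

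For each colour, any $\nu-1$ of these places are independent and uniform. A polynomial of degree below $\nu$ is a sum of monomials involving at most $\nu-1$ places, so its mean does not depend on the colour. Taylor's theorem on the segment gives (4).

*Step II: small functions of the state are smooth.* We have $\sum_{i>j}\delta_i(b_i-1)\le\delta_j/2$. Hence every extension of a word $v$ of length $j$ represents a point of $x(v)+\delta_j[0,\frac12]^d$. The larger cubes $x(v)+\delta_j(-\frac14,\frac34)^d$ are nested along extensions and disjoint for siblings. They are therefore disjoint over all words whose last digit is their only non-neutral digit. In particular, a point determines its state.

Fix a smooth $\chi$ that equals one on $[0,\frac12]^d$ and has compact support in $(-\frac14,\frac34)^d$. The bumps $\delta_j^\alpha\chi((\cdot-x(v))/\delta_j)$ on these cubes have bounded Hölder norm and disjoint supports. At any two points, at most two of them contribute. Summing multiples of these bumps shows that
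$$|G(j,s)|\le K\delta_j^\alpha\ \text{ for all }(j,s)\quad\Longrightarrow\quad G\text{ agrees on the support with a member of }CK\Lambda^\alpha.\tag{5}$$

*Step III: closedness.* Let $F\in\Lambda^\alpha$. For a link, the conditional mean of $F(W)$ given $Z$ depends only on the state $(j,s)$ of $Z$. It is an average of values $Q_{k,s'}F$ with $k\ge j-1$. By (4), it differs from the constant $Q_0F$ by at most $C(2b)^\alpha\delta_j^\alpha$. By (5), it lies in $Cb^\alpha\Lambda^\alpha$. Copies contribute $\kappa F$. The same argument applies with $Z$ and $W$ exchanged.

Moreover,
$$r_1=s(\bar\Gamma u)_j/w_j,\qquad \omega_1-1/p_A=s'(\bar\Gamma^\top\tilde u)_k/w'_k.\tag{6}$$
Both functions vanish beyond depth one. They are bounded by $1/(2p_A)$ because they are conditional means of $h$ and $q-1/p_A$. Since $\delta_1$ is a constant, (5) places $r_1$ and $\omega_1$ in $(C/p_A)\Lambda^\alpha$.

Thus closedness holds with constant $C_1(b^\alpha+1/p_A)$. Take $C_0\ge2C_1$, and let $b$ be the largest multiple of $3^\nu$ with $C_1b^\alpha\le L/2$. This multiple is positive when $C_0$ is large. We have $q\ge1$ and $\mathbb E_1q=1/p_A$, so Lemma 7 and (6) give statement 1.

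Each position after the first has $N=b^d/3$ neutral digits, and $\log N\ge(d/\alpha)(\log L-C_2)$. Taking $C_0>C_2$ ensures that
$$N^t\ge n^{1+\epsilon}\quad\text{for some }\epsilon=\epsilon(\alpha,d,L)>0.\tag{7}$$

*Step IV: the hypotheses differ only through cycles.* Tell the statistician which treated units are copies. This can only increase total variation. The sign of a state is uniform given its depth, so the marginals of $P_1$ do not depend on the hypothesis or on $\sigma$. By (6) and $\sigma_\emptyset=1$, neither do $r_1$ and $\omega_1$. Copies and untreated units therefore carry no information.

Regard each link as an edge between the neutral prefixes $v,v'$ that precede the non-neutral digits of its two points. The law of the resulting multigraph does not depend on the hypothesis or on $\sigma$. Given the graph, the two nonzero colours $\varepsilon,\varepsilon'$ of a link with depths $(j,k)$ have probability
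$$\tfrac14\{1+\varepsilon\varepsilon'\sigma_v\sigma_{v'}\Gamma_{jk}/c_{jk}\}.$$
Given these colours, the rest of the link is uninformative.

Expand the product of these probabilities over all links and average over $\sigma$. A set of edges contributes only if every vertex other than $\emptyset$ has even degree in it. Then $\emptyset$ has even degree too, so the set is a union of cycles. Here loops and double edges count as cycles. The hypothesis enters only through edges with depths $(t,t)$. Hence the total variation distance is at most the probability that such an edge lies on a cycle.

*Step V: these cycles are rare.* Fix an integer $\ell$ with $(\ell-1)\epsilon>1$. Depth changes by at most one along an edge. On the event above, the vertices of depth at least $t-\ell$ therefore carry either a cycle with at most $\ell$ edges or a path with $\ell$ edges.

Given the depths, all prefixes are independent. A prefix at depth at least $t-\ell$ takes any given value with probability at most $\epsilon_n=N^{-(t-\ell-2)}$, which is $O(n^{-1-\epsilon})$ by (7). A union bound over sequences of distinct oriented links bounds the probability by
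$$\sum_{i=1}^{\ell}(2n\epsilon_n)^i+2n(2n\epsilon_n)^{\ell-1}\to0.\qquad∎$$

### A.2 Proof for Section 4

*Proof of Theorem 1.* Put $k=m+1$, $\varepsilon=e^{-4k}$ and $M=(2L)^k$.

*Step I: bias.* Let $S=P_wP_z$. By (2),
$$J-\sum_{j=1}^k\theta_jJ_j=\langle g_0,P_z(I-S)p(S)h_0\rangle.$$
The operator on the right and its adjoint annihilate functions of $(A,X)$, so we may center both bridge functions. Now use Assumption 2 and the identity $\phi_g(|P_w|)P_z=P_z\phi_g(|P_z|)$. By the spectral theorem, the bias is at most
$$\|P_z\,\phi(|P_z|)(I-S)p(S)\|\le\sup_{0\le x\le1}x\phi(x)(1-x^2)|p(x^2)|\le\mathcal E_m(\phi).$$

*Step II: the nets approximate the iterates.* Closedness at $0$ gives $r\in-L\mathbb G$ and $\omega\in-L\mathbb H$. Hence $|h_j|,|g_j|\le L$ for all $j\ge1$. For $F_i\in\mathbb H$,
$$P_z\sum_ia_iF_i=\sum_ia_iP_z(F_i-h_0)+\Big(\sum_ia_i\Big)r.$$
So applying $P_z$ adds one term to a combination and multiplies its total absolute weight by at most $2L$. The same holds for $P_w$. By induction, each $h_j$ and $g_j$ with $1\le j\le k$ is within $\varepsilon$ of its net.

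Cover each $F_i$ at radius $\varepsilon/(2M)$ and the coefficient vector at $\ell_1$ radius $\varepsilon/2$. The logarithm of the size of each net is then at most
$$kc_0(2M/\varepsilon)^\beta+k\log(1+4M/\varepsilon)\le Ce^{k\beta(\log L+5)}\le Cn\varepsilon^4.$$
The last inequality is the condition on $m$.

*Step III: regression errors.* Let $\Delta$ be the largest value of $|(\mathbb E_n-\mathbb E)\psi|$ over the functions $\psi=FF'$ and $\psi=FY$ with $F,F'\in\mathbb H_k\cup\mathbb G_k$, and $\psi=\mathcal TF$ with $F\in\mathbb H_k$. All are bounded by $L^2$. For $\mathcal TF$, this uses $\int|\pi(a\mid X)|\,d\mu(a)=\mathbb E[|\omega|\mid W,X]\le L$. Hoeffding's maximal inequality gives $\mathbb E\Delta\le C\varepsilon^2$.

Let $D_j=\|\hat h_j-h_j\|_2$, and let $P$ be the operator that maps $h_j$ to $h_{j+1}$. Up to a term free of $F$, the empirical criterion for $\hat h_{j+1}$ is within $3\Delta$ of $\|F-P\hat h_j\|_2^2$. Since $P$ is a contraction,
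$$\|\hat h_{j+1}-P\hat h_j\|_2^2\le(\varepsilon+D_j)^2+6\Delta,\qquad\text{so}\qquad D_{j+1}\le2D_j+\varepsilon+\sqrt{6\Delta}.$$
Likewise $D_1\le\varepsilon+\sqrt{6\Delta}$. Hence $D_j\le2^j(\varepsilon+\sqrt{6\Delta})$. The same bound holds for $\hat g_j$, because $\mathbb E[\mathcal TF]=\mathbb E[\omega F]$. It follows that
$$\mathbb E\big|\mathbb E_n[\hat g_j\hat h_j]-J_j\big|\le\mathbb E\big[\Delta+2^{j+1}L(\varepsilon+\sqrt{6\Delta})\big]\le C2^k\varepsilon.$$

*Step IV: coefficients.* On $[1/4,1]$ we have $|p|\le2\mathcal E_m(\phi)/\phi(1/2)$. Bernstein's lemma with $z=(8y-5)/3$ shows that on the unit circle $|p|$ is at most $10^m$ times this bound. Cauchy's estimate then gives
$$\sum_j|\theta_j|\le4k\,10^m\,\mathcal E_m(\phi)/\phi(1/2).$$
The total stochastic error is at most $Ck(20e^{-4})^k\mathcal E_m(\phi)\le C2^{-m}\mathcal E_m(\phi)$. Adding the bias completes the proof. ∎

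### A.3 Proofs for Section 5

*Proof of Theorem 2.* Hölder balls have entropy exponent $\beta=d/\alpha$. The upper bound thus follows from Theorem 1 once $C>5+16\alpha/d$.

For the lower bound, take also $C\ge C_0$. Put $m=m_n^+$, $t=m+1$, $\eta=L^{-1/2}$ and $\lambda=1-\eta$. Let $e=(1-1/n)\mathcal E_m(\phi,\lambda)$.

*Step I: an extremal spectrum.* Polynomials of degree at most $m$ with $p(0)=1$ form an $m$-dimensional affine space. In it, consider the closed convex sets
$$\{p:\ x\phi(x)|p(x^2)|\le e\},\qquad x\in[0,\lambda].$$
Their intersection is empty. Any $m$ of them with distinct $x\ge1/2$ have compact intersection, so some finite subfamily already has empty intersection. By Helly's theorem, at most $t$ sets suffice.

These correspond to exactly $t$ distinct points $x_1,\dots,x_t$ with $x_i\phi(x_i)>0$. Otherwise some $p$ would vanish at every $x_i^2$ that imposes a constraint.

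Let $l_i\ne0$ be the value at zero of the $i$th Lagrange polynomial for the nodes $x_i^2$, and put
$$J^*=\Big(\sum_i\frac{|l_i|}{x_i\phi(x_i)}\Big)^{-1}.$$
The polynomial with $p(x_i^2)=J^*\operatorname{sgn}(l_i)/\{x_i\phi(x_i)\}$ has $p(0)=1$. It cannot lie in all $t$ sets, so $J^*>e$.

Define unit vectors by $\xi_i=[J^*|l_i|/\{x_i\phi(x_i)\}]^{1/2}$ and $\tilde\xi_i=\operatorname{sgn}(l_i)\xi_i$. With $D=\operatorname{diag}(x_i)$, set
$$\mathcal A=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad \mathbf g=\begin{pmatrix}\phi_g(D)\tilde\xi\\0\end{pmatrix},\qquad \mathbf h=\begin{pmatrix}0\\\phi_h(D)\xi\end{pmatrix}.$$
Lagrange interpolation of $y^j$ at zero gives
$$\mathbf g^\top\mathcal A^{2j+1}\mathbf h=J^*\sum_il_ix_i^{2j}=J^*\,1\{j=0\},\qquad0\le j\le m.\tag{8}$$

*Step II: a path.* The matrix $\mathcal A$ has distinct eigenvalues $\pm x_i$, and $\mathcal A\mathbf h$ has a nonzero component along each eigenvector. So Gram–Schmidt applied to $\mathcal A\mathbf h,\dots,\mathcal A^{2t}\mathbf h$ gives an orthonormal basis. Its odd members lie in the first block and its even members in the second. From now on we use this basis.

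In it, $\mathcal A$ is tridiagonal, with zero diagonal and off-diagonal entries $a_1,\dots,a_{2t-1}>0$. We view it as a weighted path on nodes $1,\dots,2t$. The vector $\mathcal A\mathbf h$ is supported on node $1$. For $1\le i<2t$, the vector $\mathcal A\mathbf g$ is orthogonal to $\mathcal A^i\mathbf h$, by the block structure when $i$ is odd and by (8) when $i$ is even. Hence $\mathcal A\mathbf g$ is supported on node $2t$.

Let $y_i$ be the coordinates of $\mathbf g+\mathbf h$. Then $\sum y_i^2\le2B^2$.

*Step III: probabilities.* For edge masses $c_1,\dots,c_{2t-1}$, put $c_0=c_{2t}=0$ and define node masses $w_i=c_{i-1}+c_i$. Starting from zero, iterate the simultaneous update
$$c_i\leftarrow a_i\sqrt{w_iw_{i+1}}+\frac{\eta}{5B^2}(y_i^2+y_{i+1}^2)+\frac{\eta}{10t}.$$
The update is monotone, so the iterates increase. The last two terms sum over $i$ to at most $\eta$. Since $\|\mathcal A\|\le\lambda$,
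$$\sum_ia_i\sqrt{w_iw_{i+1}}=\tfrac12\sqrt w^{\,\top}\!\mathcal A\sqrt w\le\lambda\sum_ic_i.$$
The total mass therefore never exceeds one, and the iterates converge. Scale the limit up to total mass one. We obtain positive masses with
$$c_i\ge\Gamma_i:=a_i\sqrt{w_iw_{i+1}},\qquad w_i\ge\eta y_i^2/(5B^2).\tag{9}$$

*Step IV: two chains.* Give node $i$ the depth $\min(i,2t+1-i)$. Each depth has one odd and one even node. Index rows by odd nodes and columns by even nodes, both ordered by depth. The edge values $c_i,\Gamma_i$ then form a chain whose $(t,t)$ entry is the middle edge.

Take $\kappa=0$ and $p_A=\eta/(20B^2)$. Let $u^+$ and $\tilde u^+$ collect the values $y_i/\sqrt{p_Aw_i}$ at even and odd nodes, respectively. By (9), these are at most $1/(2p_A)$ in absolute value. Also $1/p_A\le L/C_0$ for $L\ge L_0$.

The vectors $\Gamma u^+$ and $\Gamma^\top\tilde u^+$ have entries $\sqrt{w_i/p_A}\,(\mathcal A\mathbf h)_i$ and $\sqrt{w_i/p_A}\,(\mathcal A\mathbf g)_i$. Both are supported at depth one. The target is $\mathbf g^\top\mathcal A\mathbf h=J^*$.

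For the second hypothesis, let $\Sigma$ be diagonal, with entries $1$ for $i\le t$ and $-1$ for $i>t$. Keep the masses and replace
$$(\mathcal A,\mathbf h,\mathbf g)\quad\text{by}\quad(\Sigma\mathcal A\Sigma,\ \Sigma\mathbf h,\ -\Sigma\mathbf g).$$
In $\Gamma$, this reverses only the sign of the middle edge. It preserves $\mathcal A\mathbf h$ and $\mathcal A\mathbf g$, and it turns the target into $-J^*$. So Lemma 8 applies.

*Step V: the size condition.* Under the resulting laws, consider the functions
$$A\cdot\text{sign}\cdot1\{\text{node}=i\}/\sqrt{p_Aw_i},$$
evaluated at the state of $Z$ for odd $i$ and of $W$ for even $i$. They are orthonormal in $L_2(Z,A)\oplus L_2(W,A)$ and have mean zero given $A$. The operators $P_z$ and $P_w$ act on them through the matrix $\mathcal A$.

The centered bridge functions have coordinates $\mathbf h$ and $\mathbf g$ in this system. By construction, these equal $\phi_h(|\mathcal A|)$ and $\phi_g(|\mathcal A|)$ applied to unit vectors. The replacement in Step IV preserves this property. Thus Assumption 2 holds and all the laws lie in $\mathcal P$.

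Le Cam's bound gives $R_n(\mathcal P)\ge(1-o(1))J^*\ge(1-o(1))e$. The additional properties in the theorem follow from $1/(2p_A)\le q\le3/(2p_A)$ and from Step IV of Lemma 8. ∎

*Proof of Corollary 3.* By scaling, $\mathcal E_m(x^\gamma,\lambda)=\lambda^{1+\gamma}\mathcal E_m(x^\gamma)$. Substitute $x=\sin\theta$.

For $\gamma=0$, the function $xp(x^2)$ is a trigonometric polynomial of degree at most $2m+1$ with derivative one at zero. Bernstein's inequality gives $\mathcal E_m(1)\ge1/(2m+1)$. Equality is attained by $\sin((2m+1)\theta)/(2m+1)$. Since $L^{-1/2}\log L\le1$, the factor $\lambda$ can be absorbed into $C$. This proves statement 1.

For statement 2, put $\gamma=\gamma_h+\gamma_g$. It suffices to show that $\mathcal E_m(x^\gamma)\asymp m^{-1-\gamma}$. Let $s=\lceil1+\gamma\rceil$ and $l=\lfloor m/s\rfloor$, and take
$$p(x^2)=\Big(\frac{\sin((2l+1)\theta)}{(2l+1)\sin\theta}\Big)^s.$$
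The ratio is at most $\min\{1,1/((2l+1)x)\}$ in absolute value. Hence $\mathcal E_m(x^\gamma)\le(2l+1)^{-1-\gamma}$.

Conversely, for any $p$ in Definition 2, $|p(\sin^2\theta)|$ has maximum at least one, attained in $[0,\pi/2]$. By Bernstein's inequality, it is at least $1/2$ within $1/(4m)$ of the maximizer. That interval contains a point with $\sin\theta\ge1/(8m)$. Hence $\mathcal E_m(x^\gamma)\ge\frac12(8m)^{-1-\gamma}$. ∎

*Proof of Theorem 4.* For a law in $\mathcal P_\tau$, choose the bridge functions that vanish on $A=0$. Their norms are at most $\tau L$. So Assumption 2 holds with $\phi_h=\phi_g=\tau L\,1\{x\ge1/\tau\}$. Theorem 1 and Chebyshev's bound give the upper bound.

For the lower bound, let $t$ be the smallest odd integer allowed in Lemma 8. Put
$$\kappa=1/\tau,\qquad a=(1-3\kappa)/2,\qquad a'=(1-5\kappa)/2,\qquad p_A=1/2.$$
Let $\Pi_1$ be the permutation matrix that swaps $(1,2),(3,4),\dots$ and fixes $t$. Let $\Pi_2$ fix $1$ and swap $(2,3),(4,5),\dots$. For $\vartheta=\pm1$, let $\Pi_1^\vartheta$ be $\Pi_1$ with its $(t,t)$ entry replaced by $\vartheta$. Let $\Pi_2^0$ be $\Pi_2$ with its $(1,1)$ entry replaced by zero. Define
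$$(1-\kappa)t\,c=\kappa I+\tfrac{1+\kappa}2\Pi_1+a'\Pi_2,\qquad(1-\kappa)t\,\Gamma^\vartheta=-\kappa I+a\Pi_1^\vartheta+a'\Pi_2^0.$$
These are chains with $w_j=w_j'=1/t$, and $t\bar\Gamma^\vartheta=a\Pi_1^\vartheta+a'\Pi_2^0$.

Under $P_1$, the variables $Z$ and $W$ have the same law, and the conditional expectation operator is self-adjoint. It splits over three orthogonal subspaces.

- On functions orthogonal to all functions of the state, it equals $\kappa I$.
- On functions of the depth, it equals $2\kappa I+\frac{1+\kappa}2\Pi_1+a'\Pi_2$. Its smallest singular value is at least $\frac{1+\kappa}2-a'-2\kappa=\kappa$.
- On the sign times a function of the depth, it equals $t\bar\Gamma^\vartheta$. Its smallest singular value is at least $a-a'=\kappa$.

So its inverse has norm at most $\tau$.

With $e_j$ the standard basis, take
$$u^\vartheta=\tilde u^\vartheta=a(t\bar\Gamma^\vartheta)^{-1}e_1=\sum_{i\ge0}(-a'/a)^i(\Pi_1^\vartheta\Pi_2^0)^i\Pi_1^\vartheta e_1.$$
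Apart from the scalar factors, the successive terms are
$$e_2,e_4,\dots,e_{t-1},\ \vartheta e_t,\vartheta e_{t-2},\dots,\vartheta e_1,\ 0,0,\dots$$
Thus the entries of $u^\vartheta$ are bounded by one, and $u_1^\vartheta=\vartheta(a'/a)^{t-1}$. Lemma 8 applies, with
$$J=\vartheta\,\frac a{2t}\Big(\frac{\tau-5}{\tau-3}\Big)^{t-1}.$$
Le Cam's bound completes the proof. ∎

*Proof of Theorem 5.* The upper bound is Theorem 1. For the lower bound, let $t=\lceil3\log_2n\rceil$. Constants depend only on $\alpha$.

*Step I: the treated law.* Let $(VF)(x)=F(2x)$, with adjoint $(V^*F)(x)=\frac12\{F(x/2)+F((x+1)/2)\}$. Put $e_j(x)=\sqrt2\cos(2^j\pi x)$. Then $Ve_j=e_{j+1}$, $V^*e_{j+1}=e_j$ and $V^*e_1=0$.

Fix a smooth $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$, orthogonal to polynomials of degree below $\lceil\alpha\rceil$. Split $[0,1/4]$ into $2^t$ equal cells. On each cell, let $\zeta$ be a copy of $\psi$ with rescaled argument, multiplied by an independent uniform sign. Extend $\zeta$ to the circle by $\zeta(-x)=\zeta(x+\frac12)=-\zeta(x)$. Then $\|\zeta\|_2=1$ and $V^*\zeta=0$. Both $\zeta$ and $V\zeta$ are odd, so they are orthogonal to constants and to every $e_j$.

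For $\vartheta=\pm1$, let $(\epsilon_j)_{j\ge1}$ repeat the pattern $\vartheta,1,-\vartheta,-1$. Define
$$v=t^{-1/2}\sum_{j\le t}\epsilon_je_j+\zeta,\qquad y=t^{-1/2}(\epsilon_{t-1}e_t+\epsilon_te_{t+1})+V\zeta.$$
Then $(V+V^*)v=t^{-1/2}e_1+y$, $\langle\zeta,v\rangle=1$ and $\langle y,v\rangle=\epsilon_{t-1}\epsilon_t/t$. The symmetric kernel
$$K(z,w)=y(z)\zeta(w)+\zeta(z)y(w)-\langle y,v\rangle\zeta(z)\zeta(w)$$
is bounded by a constant and satisfies $K1=0$ and $Kv=y$.

Fix a small constant $a>0$. Under $P_1$, with probability $a$ let $Z$ be uniform and $W=2Z$. With probability $a$, do the reverse. Give the remaining mass the density $1-2a-aK$. Both marginals are uniform, and both conditional expectation operators equal
$$TF=a(V+V^*-K)F+(1-2a)\textstyle\int F.$$
In particular, $Tv=at^{-1/2}e_1$.

For $F\in\Lambda^\alpha$, the vanishing moments of $\psi$ and the decay of Fourier coefficients give $|\langle F,\zeta\rangle|+|\langle F,y\rangle|\le C2^{-t\alpha}$. Also $\zeta,y\in C2^{t\alpha}\Lambda^\alpha$. Since $V$ and $V^*$ are bounded in the Hölder norm, $T\Lambda^\alpha\subseteq C\Lambda^\alpha$.

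*Step II: the causal model.* For a small constant $c>0$, put $h=cv$, $q=2+cv$ and $r_1=Th=cat^{-1/2}e_1$. Under $P_1$, let $Y\in\{-1,1\}$ have conditional mean $r_1(Z)$ given $(Z,W)$. Then
$$\bar q(W,Y):=\mathbb E_1[q(Z)\mid W,Y]=2+c\,\frac{Tv(W)+Y\,T(vr_1)(W)}{1+Y\,Tr_1(W)}.$$
Since $\|v\|_\infty\le C\sqrt t$, we have $\|vr_1\|_\infty\le C$. So $\bar q\in[3/2,5/2]$ for small $c$.

Let $U=(W,Y(1))$ have law $\frac12\bar q\,dP_1$, and let $P(A=1\mid U)=1/\bar q(U)$. If $A=1$, draw $Z$ from its $P_1$-conditional law given $(W,Y)=U$. If $A=0$, set $Z=0$. Let $Y(0)=0$.

Assumption 1 holds because $(W,Y(a))$ is a function of $U$. The treated law is $P_1$. The function $Aq(Z)$ is a true bridge function, and $Ah(W)$ solves (1). Both centered bridge functions have norm $c$. Since $r=Ar_1$ and $\omega=A(2+r_1)$, closedness holds for large $L$. So the law lies in $\mathcal P$, and
$$J=\tfrac12\langle q,r_1\rangle=\vartheta c^2a/(2t).$$

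*Step III: indistinguishability.* We have $P(A=1)=1/2$, and among the untreated $W$ has density $1+r_1$. Reveal which of the three components of $P_1$ produced each treated unit. Only the third component depends on $\vartheta$ or on the signs. Compare with the reference law in which $K$ is replaced by zero. Each unit in the third component contributes the likelihood ratio $1-aK(Z,W)/(1-2a)$.

Let $i(x)$ be the cell whose sign determines $\zeta(x)$. Under the reference law, the at most $2n$ points in the third component are independent and uniform. Their sets $\{i(x),i(2x)\}$ are pairwise disjoint except with probability at most $8n^22^{-t}\le8/n$.

When the sets are disjoint, the likelihood factors depend on disjoint sets of signs, and each averages to one. So each mixture is within $8/n$ of the reference law in total variation. Le Cam's bound gives a risk of order at least $1/t$. ∎

*Proof of Theorem 6.* The pair $\{\mathrm C_h,\mathrm C_g\}$ suffices by Theorem 1.

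The other three pairs suffice by Corollary 12 and Theorems 13 and 14 of Kallus et al. (2021). For bounded classes of polynomial entropy, these give vanishing error bounds under both realizability conditions, or under one of them with its closedness condition. For $\{\mathrm R_h,\mathrm C_h\}$, apply them with bridge class $L\mathbb H$ and critic class $(L^2+L)\mathbb G$. This is valid because symmetry, convexity and $(\mathrm C_h)$ give $P_z\mathbb H\subseteq L\mathbb G$ and $r\in L\mathbb G$. The pair $\{\mathrm R_g,\mathrm C_g\}$ is handled symmetrically.

A subset containing none of the four pairs lies in $\{\mathrm R_g,\mathrm C_h\}$ or in $\{\mathrm R_h,\mathrm C_g\}$. In both counterexamples, $Z$ and $W$ encode signs $s$ and $s'$ that are uniform under $P_1$. A *visible* sign is encoded by one of two fixed points. Every function of it bounded by a constant extends to a member of $L\Lambda^\alpha$ for large $L$. A *hidden* sign $s$ is encoded by one of $2n^3$ distinct points, labelled $(i,s\sigma_i)$. Here $i$ is uniform on $\{1,\dots,n^3\}$, and the $\sigma_i$ are independent uniform signs.

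With probability at least $1-1/n$, no index $i$ repeats in the sample. On that event, after averaging over $\sigma$, the hidden labels are independent of all other data.

For $\{\mathrm R_g,\mathrm C_h\}$, let $s$ be visible and $s'=s$ hidden. Apply Lemma 7 with $h=s'$ and $q=2+\vartheta s$. Both conditions hold because $Z$ takes two values among the treated. The data other than $W$ have a law free of $\vartheta$, but $J=\vartheta/2$.

For $\{\mathrm R_h,\mathrm C_g\}$, let $s$ be hidden and $s'$ visible, with correlation $1/2$. Apply Lemma 7 with $h=\vartheta s'$ and $q=2+s$. Then redraw $Y(1)\in\{-1,1\}$ with conditional mean $\vartheta(2s-s')/3$ given $(U,W,A)$, where $s$ is the sign of $U$. This preserves Assumption 1 and $\mathbb E[Y(1)\mid U]=\vartheta s/2$, so both bridge functions remain true. Both conditions hold because $W$ takes two values.

Among the treated, $\mathbb E[Y\mid W]=0$. Hence the data other than $Z$ have a law free of $\vartheta$, but $J=\vartheta/4$.

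In both cases, Le Cam's bound keeps the minimax risk bounded away from zero. ∎
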